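\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\He}{\mathrm H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}

\begin{flushleft}
{\Large\textbf{Smooth Coordinates and Minimax Estimation for the Distribution of Persistence Diagrams}}
\end{flushleft}
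\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A random persistence diagram is usually studied through its mean, under smoothness assumptions placed on the mean itself. Smooth data do not guarantee these assumptions, and the distribution of the whole diagram can be singular. We consider filtrations of a fixed finite complex whose values are bounded subanalytic functions of a random vector in a cube or a compact analytic manifold. This includes the Vietoris--Rips and \v{C}ech filtrations of a fixed number of points. We construct finitely many smooth charts, depending only on the filtration, in which the distribution of the diagram has a $C^s$ density whenever the data do, for every $s>0$. We then determine the minimax rates for estimating this distribution over a sufficiently large H\"older ball of joint data densities. The rates are exact in total variation and in Hellinger distance. They are also exact in $p$-Wasserstein distance for $1\le p<\infty$, apart from a logarithmic factor at no more than three values of $p$. The exponents depend on the filtration only through the rank of the persistence map, assumed positive, and are attained from the diagrams alone. For expected persistence diagrams with a nonzero planar density, wavelets in such charts give the optimal $L^1$ rate $N^{-s/(2s+2)}$ from $N$ diagrams.

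\paragraph{Keywords:} Persistent homology; minimax estimation; wavelets; optimal transport; subanalytic geometry.

\section{Introduction}\label{sec:intro}
Persistent homology describes a dataset by the scales at which its components, loops and cavities appear and disappear. These scales are collected in a \emph{persistence diagram}. When the dataset is random, so is its diagram, and a basic statistical task in topological data analysis is to learn the distribution of the diagram from independent copies. Most of the existing theory concerns the first moment of this distribution, the \emph{expected persistence diagram}. The first moment does not record which features occur together, and it does not determine the distribution of a test statistic computed from the diagram.

In this paper, we estimate the whole distribution, and we assume smoothness only of the data. The data are a random vector with a $C^s$ density on a cube or a compact analytic manifold. The filtration lives on a fixed finite complex and depends subanalytically on the data. In this setting, the distribution of the diagram may charge sets of several dimensions, with densities that have kinks and poles. Our first result removes these singularities: in finitely many charts that depend only on the filtration, the distribution has a $C^s$ density (Theorem~\ref{thm:smooth}). Our second result gives the minimax rates (Theorem~\ref{thm:minimax}). Let $d\ge1$ be the rank of the map from data to diagrams. Over a sufficiently large H\"older ball of joint densities, the rates from $N$ observations in total variation, squared Hellinger distance and $W_p^p$ are, respectively,
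\[
N^{-\frac{s}{d+2s}},\qquad N^{-\frac{s}{d+s}},\qquad N^{-\frac12}+N^{-\frac{p+s}{d+s}}+N^{-\frac{p(1+s)}{d+2s}}.
\]
For at most three values of $p$, our upper bound has an extra logarithmic factor. One estimator attains all of these bounds from the diagrams, and access to the raw data does not improve the exponents. For the \v{C}ech diagrams of $m\ge D+1$ points in $\R^D$, taken in all degrees, we show that $d=Dm-\binom{D+1}{2}$.

Our starting point is the Haar wavelet estimator of \citet{HBM}. Like the empirical mean studied by \citet{DL}, it estimates the expected persistence diagram at the minimax rate in optimal partial transport, a rate which smoothness cannot improve. \citet{HBM} suggest smoother wavelets as a way to exploit the regularity of the density. For this regularity they refer to \citet[Theorem 3.5]{CD}; Remark~\ref{rem:kink} shows that it can fail in the birth--death coordinates. Later rates for density estimation, regression and testing assume that the density of the expected diagram is smooth \citep{WKR,PB,HKK}. Theorem~\ref{thm:smooth} derives smoothness from the data, after a change of coordinates, and Corollary~\ref{cor:epd} gives the resulting optimal wavelet estimator. The distribution of the whole diagram was studied by \citet{BGMP}, who proved its stability, and by \citet{MMO}, who constructed a consistent kernel estimator. We know of no earlier minimax rates for it under smoothness of the data.

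Two other lines of work are close to ours. Integrals of subanalytic functions have a known structure in terms of powers and logarithms \citep{CLR,CM}; our integrands contain an arbitrary H\"older function, and we must not lose any of its smoothness. In statistical optimal transport, \citet{NWB} proved the Wasserstein lower bounds above for densities on a cube. They gave matching upper bounds, up to logarithms, for densities bounded below, and for general H\"older densities when $p\ge2$ and $s<1$; see \citet{USP} for $p=1$ and \citet{Divol} for smooth manifolds. The densities in our charts can vanish even when the data density is positive, so we include a proof of the estimate on the cube that we need.

Section~\ref{sec:prelim} collects background material. Section~\ref{sec:main} contains the two main theorems and their proofs. Section~\ref{sec:examples} computes the rank in three examples, and Section~\ref{sec:end} discusses the scope of the results.

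\section{Preliminaries}\label{sec:prelim}
We first fix notation for diagrams and wavelets, and then recall the facts from subanalytic geometry that we use. A density and the measure it defines are denoted by the same symbol, and $F_\#\mu$ is the image of $\mu$ under a map $F$.

\subsection{Persistent Homology}
Let $\Sigma$ be a finite simplicial complex, and let each simplex carry a real value that is at least the value of each of its faces. The sublevel sets form a filtration. Its homology over a fixed field decomposes into intervals in each degree. The endpoints of the bounded intervals form a finite multiset in $\Omega\coloneqq\{(t_1,t_2):t_1<t_2\}$, the \emph{persistence diagram}. Each point is the pair of values of two simplices, and the pairing of simplices depends only on the order of the values. We allow several degrees to be recorded together, with one copy of $\Omega$ for each.

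\paragraph{Distances.} For $1\le p<\infty$, the distance $\OT_p$ between two diagrams is the least $\ell^p$ norm of the Euclidean displacements in a matching. Points are matched within their degree or to the diagonal. We write $W_p$ for the $p$-Wasserstein distance between measures of equal mass, either on Euclidean space or on the space of diagrams with the metric $\OT_p$. For finite measures, $\|\mu-\nu\|_1$ is the total variation norm and $\He(\mu,\nu)\coloneqq\|\sqrt\mu-\sqrt\nu\|_2$ is the Hellinger distance. We have $\He^2(\mu,\nu)\le\|\mu-\nu\|_1$, and $\|\mu-\nu\|_1\le2\He(\mu,\nu)$ for probability measures.

\begin{definition}[Moment measures]
Let $P$ be the distribution of a random diagram $\{y_1,y_2,\dots\}$ in one degree. Its $k$th \emph{factorial moment measure} is the measure on $\Omega^k$ given by
\[
\mathbf E_k(P)\coloneqq\E\sum_{i_1,\dots,i_k\text{ distinct}}\delta_{(y_{i_1},\dots,y_{i_k})}.
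\]
The measure $\mathbf E_1(P)$ is the \emph{expected persistence diagram} of \citet{CD}.
\end{definition}

\subsection{Wavelets}
For $s>0$, the H\"older norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. On a compact manifold it is defined through a fixed finite atlas.

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree less than $s$ on each cube of $\mathcal Q_j$. These spaces are nested, and $\dim\mathcal V_j$ is a constant multiple of $2^{jd}$. They are the approximation spaces of the multiwavelets of \citet{Alpert}, and they give the Haar system when $s\le1$. By Taylor's formula, a function in $C^s$ lies within $O(2^{-js})$ of $\mathcal V_j$ in the uniform norm.

\subsection{Subanalytic Functions}
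Throughout, \emph{subanalytic} means globally subanalytic. This class contains all semialgebraic sets and maps, as well as restrictions of analytic maps to compact boxes. It is closed under Boolean operations, images, composition, inversion and differentiation. We use the following standard facts \citep{vdDM}. A subanalytic set with empty interior is null. A subanalytic map is analytic off a subanalytic null set, and its discrete fibers have bounded cardinality. Given finitely many subanalytic sets, the ambient space has a finite partition into \emph{cells} such that each given set is a union of cells. A $k$-dimensional cell is the graph of an analytic, subanalytic map over an open subset of a coordinate $k$-plane.

\begin{theorem}[Preparation; \citealp{Par,LR}; see {\citealp[Theorem 2.4]{CM}}]\label{thm:prep}
Let finitely many subanalytic functions $F(x,y)$ be given on a subanalytic set whose last coordinate $y$ is bounded. The set has a finite subanalytic partition into graphs $y=y_0(x)$ and cylinders $\{x\in B,\ y_-(x)<y<y_+(x)\}$ with the following property. For each cylinder there is a subanalytic function $\theta(x)$, whose graph avoids the cylinder, such that with $\xi=|y-\theta(x)|$ every $F$ has the form
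\begin{equation}\label{eq:prep}
F(x,y)=a_0(x)\,\xi^{r_0}\,U\big(a_1(x)\xi^{r_1},\dots,a_l(x)\xi^{r_l}\big).
\end{equation}
Here the $a_i$ are subanalytic, the $r_i$ are rational, the arguments of $U$ are bounded, and $U$ is analytic and positive near the closure of their range.
\end{theorem}

\section{Minimax Estimation of the Distribution of Persistence Diagrams}\label{sec:main}
We first describe the model. We then construct the coordinates in which the distribution of the diagram is smooth, and finally use them for estimation.

\subsection{Framework}
A \emph{data space} $\X$ is a finite disjoint union of copies of $[0,1]^n$ and of compact $n$-dimensional real-analytic submanifolds of a Euclidean space. It carries its volume measure. The \emph{rank} of a subanalytic map on $\X$ is the largest rank of its differential at the interior points where it is analytic.

\begin{definition}\label{def:model}
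A \emph{subanalytic filtration} assigns to each simplex $\sigma$ of a finite complex a bounded subanalytic function $\varphi_\sigma:\X\to\R$, with $\varphi_\sigma\le\varphi_{\sigma'}$ whenever $\sigma\subseteq\sigma'$. We write $\Dgm(x)$ for the diagram of the values $\varphi_\sigma(x)$ in a fixed set of degrees. Let $\mathcal H^s_L$ be the set of probability densities $\rho$ on $\X$ with $\|\rho\|_{C^s}\le L$, and let $P_\rho$ be the distribution of $\Dgm(X)$ for $X\sim\rho$.
\end{definition}

The Vietoris--Rips and \v{C}ech filtrations of $m$ points in $[0,1]^D$ are examples, with $\X=[0,1]^{Dm}$. Indeed, the diameter of a simplex and the radius of its smallest enclosing ball are semialgebraic. Other examples are the same filtrations for points on a compact analytic manifold, and sublevel sets of functions on the vertices of a fixed complex. As in \citet{CD}, $\rho$ is the joint density of the dataset, so the points need not be independent.

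To encode a diagram, we reserve enough slots for each degree, list the points in lexicographic order, and fill unused slots with $(0,0)$. With $M$ slots in total, this defines the \emph{persistence map} $\Gamma:\X\to(\R^2)^M$. It is bounded. It is subanalytic because it is a fixed selection of the values $\varphi_\sigma$ and zeros on each set where the order of these values is fixed. The objects $\Gamma(x)$ and $\Dgm(x)$ determine each other, and matching slot by slot gives
\begin{equation}\label{eq:lip}
\OT_p(\Dgm(x),\Dgm(x'))\le M\,|\Gamma(x)-\Gamma(x')|.
\end{equation}
We denote the rank of $\Gamma$ by $d$. Positive constants $c,C$ may depend on the filtration and on $s,L,p$, but never on $\rho$, $N$ or the resolution level $j$.

\begin{remark}[Failure of smoothness in the birth--death coordinates]\label{rem:kink}
Consider the degree-one \v{C}ech diagram of three points in the plane. For an acute triangle with circumradius $r$ and largest angle $\gamma$, it is the single point $(r\sin\gamma,r)$; otherwise it is empty. Near an equilateral triangle, the position, orientation, circumradius and two of the angles are smooth coordinates. Given $\gamma$, a second angle ranges over $(\pi-2\gamma,\gamma)$, an interval of length $3\gamma-\pi$. Suppose that $\rho\in C^\infty$ is positive at some equilateral triangle. The density of $\mathbf E_1(P_\rho)$ then vanishes on one side of the ray $t_1=\sqrt3\,t_2/2$ and, near the corresponding point of the ray, grows at least linearly on the other side. It is therefore not $C^1$ on $\Omega$.
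\end{remark}

\subsection{Smooth Coordinates}
Our first main result applies to every bounded subanalytic map. A cube of dimension zero is a point, and a density on it is a number.

\begin{theorem}[Smooth coordinates]\label{thm:smooth}
Let $\Gamma$ be a bounded subanalytic map of rank $d$ from a data space $\X$ to a Euclidean space. There are finitely many $C^\infty$ maps $\psi_a$ on closed cubes $[0,1]^{d_a}$, with $0\le d_a\le d$, and positive linear operators $T_a$ such that:
\begin{enumerate}
\item[(i)] the $\psi_a$ map the open cubes injectively onto pairwise disjoint subsets of $\Gamma(\X)$;
\item[(ii)] for every $s>0$ and every $\rho\in C^s(\X)$,
\[
\Gamma_\#\rho=\sum_a(\psi_a)_\#(T_a\rho)\qquad\text{and}\qquad\|T_a\rho\|_{C^s([0,1]^{d_a})}\le C_s\|\rho\|_{C^s(\X)}.
\]
\end{enumerate}
The maps $\psi_a$ and the operators $T_a$ depend only on $\Gamma$.
\end{theorem}

The proof uses charts in which subanalytic functions are essentially exponentials of affine functions. They are a logarithmic version of the parametrizations by bounded monomials of \citet{CPW}. We need charts with convex domains and controlled Jacobians, and we need charts that lie over the same region to share their first coordinates.

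A \emph{tower} in $\R^0$ is a point. A tower in $\R^n$ is a set of the form
\[
K'\times(-\infty,0)\qquad\text{or}\qquad\{(z',z):z'\in K',\ \ell_-(z')<z<\ell_+(z')\},
\]
where $K'$ is a tower in $\R^{n-1}$ and $\ell_\pm$ are affine functions with $\ell_-<\ell_+$ on $K'$. By induction, a tower $K$ is an open convex polyhedron that contains no line. Its projection $K^{(k)}$ to the first $k$ coordinates is a tower. Choosing $-1$ or the midpoint in each successive fiber gives an affine section $K^{(k)}\to K$.

A function on $K$ is \emph{regular} if it equals $B(e^{\ell_1},\dots,e^{\ell_l})$, where $B\in C^\infty(\R^l)$ and the $\ell_i$ are affine and nonpositive on $K$. It is \emph{monomial} if it is identically zero or equals $\pm e^{\ell+b}$, with $\ell$ affine and $b$ regular. When there is a parameter $t$, we require the outer functions $B$ to come from a finite list independent of $t$. The towers and the affine functions may depend on $t$ arbitrarily. Three rules follow directly.
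\begin{itemize}
\item Products of monomial functions, and powers of positive ones, are monomial.
\item A monomial function that is bounded uniformly in $t$ is regular, because $\ell$ is then uniformly bounded above.
\item If $U$ is smooth near a fixed compact set containing the range of a tuple of regular functions, then $U$ of this tuple is regular.
\end{itemize}
We write $\Jac\Phi$ for the absolute value of the Jacobian determinant of $\Phi$.

\begin{lemma}[Logarithmic charts]\label{lem:charts}
Let $S\subset\R^n$ be a bounded open box, let $T$ be a subanalytic set, and let finitely many subanalytic functions $F$ on $T\times S$ be given. For each $t\in T$ there is a family of diffeomorphisms $\Phi:K\to\Phi(K)\subseteq S$ defined on towers, of size bounded in $t$, such that:
\begin{enumerate}
\item[(i)] their images are disjoint and cover $S$ up to a null set;
\item[(ii)] $\Jac\Phi$ and all the functions $F(t,\Phi(\cdot))$ are monomial;
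\item[(iii)] for each $k\le n$, the first $k$ components of $\Phi$ depend only on the first $k$ variables and define a diffeomorphism $\Phi^{(k)}$ on $K^{(k)}$; two maps $\Phi^{(k)}$ are equal or have disjoint images.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, every real number is monomial. For $n\ge1$, apply Theorem~\ref{thm:prep} in the last coordinate $y$, counting $t$ among the other variables, and discard the graphs. After splitting the bases, $y-\theta$ has constant sign on each cylinder. The cylinder is then described by $\alpha<\xi<\beta$, where $0\le\alpha<\beta$ are subanalytic functions on its base. Splitting again, we may assume that one of the following holds on the whole base:
\[
\text{(a) }\alpha=0,\qquad\text{(b) }\beta\le2\alpha,\qquad\text{(c) }0<2\alpha<\beta.
\]
Apply the induction hypothesis once, to the indicator functions of all the bases and to all the functions $\theta,\alpha,\beta,\beta-\alpha,a_i$, extended by zero. A monomial function vanishes everywhere or nowhere, so the image of each resulting chart $\Phi':K'\to\R^{n-1}$ is inside or outside each base. Fix $\Phi'$ and a cylinder above its image, and regard the functions on the base as functions on $K'$.

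In cases (a) and (b), put $K=K'\times(-\infty,0)$ and $\xi=\alpha+(\beta-\alpha)e^z$. Then $\partial_z\xi$ is monomial, and in case (a) so is $\xi$. In case (b), $\xi=\alpha(1+\omega)$, where $\omega=(\beta-\alpha)e^z/\alpha$ is monomial with values in $(0,1)$. Hence $\log(1+\omega)$ is regular and $\xi$ is monomial.

In case (c), write $\alpha=e^{\ell_-+b_-}$ and $\beta=e^{\ell_++b_+}$. By moving constants into $\ell_\pm$, we may assume $b_-\ge0\ge b_+$, so that $\ell_+-\ell_->\log2$. Let $K$ be the tower between $\ell_-$ and $\ell_+$, and put
\[
\xi=\alpha+\lambda(e^z-e^{\ell_-}),\qquad
\lambda=\frac{\beta-\alpha}{e^{\ell_+}-e^{\ell_-}}=e^{b_+}\,\frac{1-\alpha/\beta}{1-e^{\ell_--\ell_+}}.
\]
The functions $\alpha/\beta$ and $e^{\ell_--\ell_+}$ are regular with values in $[0,1/2]$. So $\log\lambda$ is regular and $\partial_z\xi=\lambda e^z$ is monomial. With $\omega=e^{\ell_--z}\in(0,1)$, we have $\xi e^{-z}=\omega e^{b_-}+(1-\omega)\lambda$. This function is regular and bounded below by a positive constant, so $\xi$ is monomial.

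In each case, $z\mapsto\xi$ maps the fiber of $K$ diffeomorphically onto $(\alpha,\beta)$. Define $\Phi=(\Phi',\theta\pm\xi)$, with the sign of $y-\theta$. Properties (i) and (iii) follow from the construction, and $\Jac\Phi=\partial_z\xi\cdot\Jac\Phi'$ is monomial. The arguments of $U$ in \eqref{eq:prep} are monomial and uniformly bounded, hence regular. Thus $\log U$ of these arguments is regular, and $F$ is monomial.
\end{proof}

We can now prove Theorem~\ref{thm:smooth}. We turn $\Gamma$ into a linear projection between towers, integrate along its fibers, and then compactify the base.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Finitely many analytic charts and a smooth partition of unity replace each manifold in $\X$ by a union of cubes. This acts boundedly on $C^s$ and preserves subanalyticity and rank. We may therefore assume that $\X$ is a union of cubes.

\paragraph{Step 1 (Reduction to a projection).}
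Up to a null set, $\X$ is a disjoint union of open subanalytic sets $O_k$, $k\le d$, on which $\Gamma$ is analytic of constant rank $k$. By the constant rank theorem, every nonempty open subanalytic subset of $O_k$ has an image of dimension $k$. Partition the target into cells so that every $\Gamma(O_k)$ is a union of cells. The preimage in $O_k$ of a cell of dimension less than $k$ has empty interior. Hence almost every point of $O_k$ is mapped into a $k$-dimensional cell.

Fix a $k$-dimensional cell $Y\subseteq\Gamma(O_k)$. Let $\pi$ be a coordinate projection that identifies $Y$ with an open subset of $\R^k$, and let $\gamma$ be its inverse. On the interior of $O_k\cap\Gamma^{-1}(Y)$, the map $\pi\Gamma$ is a submersion. We split this set according to a nonvanishing minor. On each part, $x\mapsto(\pi\Gamma(x),x_I)$ is then a local diffeomorphism for some set $I$ of $n-k$ coordinates. Its fibers have bounded cardinality, and we split once more according to the lexicographic position of $x$ in its fiber. Taking interiors, we obtain finitely many disjoint open sets $O$ that cover $\Gamma^{-1}(Y)$ up to a null set. Each is the image of a subanalytic diffeomorphism $\Theta_O$, defined on a bounded open subset of $\R^k\times\R^{n-k}$, with
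\[
\Gamma(\Theta_O(y,y'))=\gamma(y).
\]

\paragraph{Step 2 (Integration along the fibers).}
Apply Lemma~\ref{lem:charts}, without parameters, to the components of $\gamma$, the components of all the $\Theta_O$, and all the $\Jac\Theta_O$, extended by zero to a common box. Consider a pair $(O,\Phi)$ for which $(\Jac\Theta_O)\circ\Phi$ is not zero, and put $\Xi=\Theta_O\circ\Phi:K\to O$. The images of these maps $\Xi$ partition $\Gamma^{-1}(Y)$ up to a null set, and
\[
\Jac\Xi=e^{\ell+b},\qquad\Gamma(\Xi(z))=\Psi(z_1,\dots,z_k),\qquad\Psi\coloneqq\gamma\circ\Phi^{(k)},
\]
with $\ell$ affine and $b$ regular. The components of $\Xi$ and $\Psi$ are bounded and monomial, hence regular on $K$. Composing with an affine section shows that $\Psi$ is regular on $K^{(k)}$. The maps $\Psi$ are injective, and any two are equal or have disjoint images.

We say that a function $G$ on a tower $K$ \emph{decays} if
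\[
\|G\|_{C^s(K\cap B(z,1))}\le C_s\|\rho\|_{C^s}\,e^{-c|z|}\qquad\text{for all }z\in K.
\]
The integral of $\Jac\Xi$ is finite, so $e^\ell$ is integrable on $K$. For $z_0\in K$, the open convex set $\{z\in K:\ell(z)>\ell(z_0)-1\}$ therefore has finite volume and is bounded. Following rays from $z_0$ gives $\ell(z)\le C-c|z|$ on $K$. Regular functions have bounded derivatives of every order, so $(\rho\circ\Xi)\Jac\Xi$ decays.

Decay is preserved, with a smaller $c$, by integration in the last variable. This is clear if the fiber is $(-\infty,0)$. For a bounded fiber it follows from
\[
\int_{\ell_-(z')}^{\ell_+(z')}G(z',z)\,\mathrm dz=(\ell_+-\ell_-)(z')\int_0^1G\big(z',(1-t)\ell_-(z')+t\ell_+(z')\big)\,\mathrm dt.
\]
Indeed, the argument of $G$ is an affine function of $z'$ with uniformly bounded coefficients and norm at least $|z'|$, and the prefactor grows at most linearly. After $n-k$ integrations we obtain a decaying function $G$ on $K^{(k)}$, depending linearly and positively on $\rho$, such that $\Gamma_\#(\rho\mathbf 1_{\Xi(K)})=\Psi_\#G$. We add the functions $G$ that belong to the same map $\Psi$.

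\paragraph{Step 3 (Compactification).}
The closure of $K^{(k)}$ contains no line, so the closed cone generated by $K^{(k)}\times\{1\}$ is pointed and polyhedral. A triangulation of this cone partitions $K^{(k)}$, up to a null set, into affine copies of products of an open simplex and an open orthant. Such a piece is the diffeomorphic image of $(0,1)^k$ under
\[
\Lambda(u,v)=\sigma(u)+\sum_{i=1}^l\Big(\frac1{v_i}-1\Big)\zeta_i.
\]
Here $\zeta_1,\dots,\zeta_l$ generate the orthant, and $\sigma$ is the polynomial parametrization of the simplex with barycentric coordinates $u_1$, $(1-u_1)u_2$, and so on. An affine function $\ell'$ that is nonpositive on the piece has a slope $-\kappa_i\le0$ along $\zeta_i$. Therefore
\[
e^{\ell'(\Lambda(u,v))}=e^{\ell'(\sigma(u))}\prod_ie^{-\kappa_i(1/v_i-1)}
\]
extends to a $C^\infty$ function on the closed cube. (The substitution $e^{1-1/v}$ is familiar from mild parametrization; see \citealp{Pila}.) Since $\Psi$ is regular, $\psi\coloneqq\Psi\circ\Lambda$ is $C^\infty$ on the closed cube.

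Put $T\rho\coloneqq(G\circ\Lambda)\Jac\Lambda$ and $v_*\coloneqq\min(1,v_1,\dots,v_l)$. We have $|\Lambda|\ge c/v_*-C$, and the derivatives of $\Lambda$ of order $i$ are $O(v_*^{-i-1})$. On the part of the cube within distance $cv_*^2$ of $(u,v)$, the $C^s$ norm of $T\rho$ is thus at most
\[
C_s\|\rho\|_{C^s}\,v_*^{-C_s}e^{-c/v_*}\le C_s'\|\rho\|_{C^s}\,v_*^2.
\]
This bounds the derivatives of $T\rho$. It also bounds their H\"older quotients at two points, one of which lies in the neighborhood of the other. For any other pair of points, both values of $v_*^2$ are at most a constant times their distance, so the pointwise bound controls the quotient. Hence $\|T\rho\|_{C^s}\le C_s\|\rho\|_{C^s}$. The pairs $(\psi,T)$, over all cells $Y$, maps $\Psi$ and pieces, have the required properties.
\end{proof}

\subsection{Wavelet-Based Estimation}
From now on, $\Gamma$ is the persistence map and $d\ge1$. We observe $\Dgm(X_1),\dots,\Dgm(X_N)$, where the $X_i$ are independent with density $\rho\in\mathcal H^s_L$. Estimators may use auxiliary randomness.

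\paragraph{Passing to the Charts.}
For each chart of Theorem~\ref{thm:smooth}, choose a dyadic cube $Q_a\subset[0,1]^d$, so that these cubes have a common size and disjoint closures. Identify $Q_a$ with $[0,1]^d$ by scaling, and put $\psi(u)=\psi_a(u_1,\dots,u_{d_a})$ on $Q_a$. The map $\psi$ is Lipschitz on $\bigcup_aQ_a$. Almost surely, $\Dgm(X_i)$ determines a chart $a$ and coordinates $u_1,\dots,u_{d_a}$. We draw the other $d-d_a$ coordinates uniformly and obtain a point $Z_i\in Q_a$ with $\psi(Z_i)=\Gamma(X_i)$.

The $Z_i$ are independent. Their density $f_\rho$ vanishes outside the cubes $Q_a$ and has $C^s$ norm at most $C$ on each of them. With $\mathcal F\coloneqq\{f_\rho:\rho\in\mathcal H^s_L\}$ and $\eps_j\coloneqq2^{-js}$, there is thus a constant $C_0\ge1$ such that
\begin{equation}\label{eq:approx}
\inf_{v\in\mathcal V_j}\|f-v\|_1\le C_0\eps_j\qquad(f\in\mathcal F,\ j\ge0).
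\end{equation}
Taking images of measures does not increase the total variation or Hellinger distance. Together with \eqref{eq:lip}, this gives
\begin{equation}\label{eq:transfer}
\mathrm{dist}(P_\rho,P_{\rho'})\le C\,\mathrm{dist}(f_\rho,f_{\rho'})\qquad\text{for }\mathrm{dist}\in\{\|\cdot\|_1,\He,W_p\}.
\end{equation}

\paragraph{Constructing the Estimator.}
It is expensive to transport mass across a region where the density is small. We therefore cut each dyadic cube into pieces without such bottlenecks. \citet{VV} proved a Poincar\'e inequality on a fixed subanalytic domain; we need a weighted form that is uniform in the weight. We derive it from the following inequality of \citet[Theorem 2.5]{LV}. For points $z,z'$ of a convex body $K_0$, lying on a chord in the order $q,z,z',q'$, put
\[
d_{K_0}(z,z')\coloneqq\frac{|z-z'|\,|q-q'|}{|q-z|\,|z'-q'|}.
\]
If $\nu$ is a log-concave probability density with support $K_0$ and $S_1,S_2,S_3$ is a measurable partition of $K_0$, then
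\begin{equation}\label{eq:LV}
\nu(S_3)\ge d_{K_0}(S_1,S_2)\,\nu(S_1)\,\nu(S_2).
\end{equation}

\begin{lemma}\label{lem:cheeger}
For each $w=|v|$ with $v\in\mathcal V_j$, there is a Borel partition $\mathcal A_j(w)$ that divides every cube of $\mathcal Q_j$ into at most $C$ sets $A$, such that
\begin{equation}\label{eq:cheeger}
\int_Auw\le C2^{-j}\int_A|\nabla u|\,w
\end{equation}
for every Lipschitz function $u\ge0$ that vanishes on at least half of the $w$-mass of $A$.
\end{lemma}

\begin{proof}
By scaling, it suffices to treat a nonzero polynomial $v$ on the unit cube. Apply Lemma~\ref{lem:charts} to $v$ and the coordinate functions, with the coefficients of $v$ as the parameter. The sets $A$ are the images $\Phi(K)$ and the remaining null set. Up to uniform constant factors, $w\mathbf 1_A$ equals $\Phi_\#(e^\ell\mathbf 1_K)$ for an affine function $\ell$.

Let $K_0\subset K$ be a convex body, and let $\ell'$ be affine and nonpositive on $K$. If $\ell'$ has slope $\kappa\ge0$ from $z$ to $z'$, then $\ell'(z')\le-\kappa|z'-q'|$, and so
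\[
|e^{\ell'(z')}-e^{\ell'(z)}|\le\kappa|z-z'|\,e^{-\kappa|z'-q'|}\le\frac{|z-z'|}{|z'-q'|}\le d_{K_0}(z,z').
\]
The components of $\Phi$ are regular, with outer functions from a finite list. Hence $|\Phi(z)-\Phi(z')|\le Cd_{K_0}(z,z')$.

Let $\mu$ be the image under $\Phi$ of the probability density proportional to $e^\ell\mathbf 1_{K_0}$. For $u\in C^1(\R^d)$, let $u^h(x)$ be the maximum of $u$ on the closed ball of radius $h$ about $x$. The sets $\{u>t\}$ and $\{u^h\le t\}$ are at distance at least $h$, so \eqref{eq:LV} gives
\[
\mu(u\le t<u^h)\ge ch\,\mu(u>t)\,\mu(u^h\le t).
\]
Integrating in $t$, dividing by $h$ and letting $h\to0$, we find
\[
\iint|u(x)-u(x')|\,\mathrm d\mu(x)\,\mathrm d\mu(x')\le C\int|\nabla u|\,\mathrm d\mu.
\]
Letting $K_0$ increase to $K$ gives the same inequality, with another constant, for $\mu=w\mathbf 1_A/w(A)$. It extends to Lipschitz functions by mollification. If $u\ge0$ vanishes on half of the mass, its left side is at least $\int u\,\mathrm d\mu$.
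\end{proof}

Next we quantize the wavelet approximations. Starting from $\mathcal N_{-1}=\{0\}$, we construct finite sets $\mathcal N_j\subset\mathcal V_j$ that approximate every $f\in\mathcal F$ within $2C_0\eps_j$ in $L^1$. By \eqref{eq:approx}, a best approximation of $f$ in $\mathcal V_j$ is within $C\eps_j$ of $\mathcal N_{j-1}$. A ball of that radius in $\mathcal V_j$ is covered by $C^{\dim\mathcal V_j}$ balls of radius $C_0\eps_j$, and we let $\mathcal N_j$ consist of their centers. Thus $\log|\mathcal N_j|\le C2^{jd}$. Put $\mathcal G_j\coloneqq\{|v|:v\in\mathcal N_j\}$. Since densities are nonnegative, we can fix for every $f\in\mathcal F$ an element $f_j\in\mathcal G_j$ with
\[
\|f-f_j\|_1\le2C_0\eps_j.
\]

Let $\mathfrak P_j$ consist of the following partitions of $[0,1]^d$.
\begin{itemize}
\item The common refinements $\mathcal A_j(w)\vee\mathcal A_{j-1}(w')$, for $w\in\mathcal G_j$ and $w'\in\mathcal G_{j-1}$. For $j=0$ we take $\mathcal A_0(w)$.
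\item The partitions $\mathcal L_j(w,w')$, for $w,w'\in\mathcal G_j$, defined through $r=(w'-w)/(w'+w)$ with $0/0=0$. They consist of the \emph{level sets} $\{2^{-i}<r\le2^{1-i}\}$ and $\{2^{-i}<-r\le2^{1-i}\}$ for $1\le i\le\lceil js\rceil$, and one remaining set, on which $|r|\le\eps_j$.
\end{itemize}
Each partition has at most $C2^{jd}$ sets, and $\log|\mathfrak P_j|\le C2^{jd}$. Define
\[
\He_{\mathcal P}^2(\mu,\nu)\coloneqq\sum_{A\in\mathcal P}\Big(\sqrt{\mu(A)}-\sqrt{\nu(A)}\Big)^2,\qquad
\Delta(\mu,\nu)\coloneqq\sup_{j\ge0}2^{-jd/2}\max_{\mathcal P\in\mathfrak P_j}\He_{\mathcal P}(\mu,\nu).
\]
Then $\Delta$ is a pseudometric and $\Delta\le\He$. Let $\bar\mu_N$ be the empirical measure of the $Z_i$. In a fixed countable $L^1$-dense subset of $\mathcal F$, let $\hat f=f_{\hat\rho}$ be the first element that minimizes $\Delta(\cdot,\bar\mu_N)$ up to $N^{-1/2}$. Our estimator is $\hat P_N\coloneqq P_{\hat\rho}$. It is a minimum distance estimator in the tradition of \citet{Yatracos} and \citet{Birge}. It depends on $s$ and $L$, but not on $p$.

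To state our second main result, put
\[
r_p(N)\coloneqq N^{-\frac12}+N^{-\frac{p+s}{d+s}}+N^{-\frac{p(1+s)}{d+2s}}.
\]
Call $p$ \emph{critical} if $2p=d-s$, if $(d,p)=(2,1)$, or if $p=(d+2s)/(d+s-1)<2$. Let $a_p(N)\coloneqq(\log N)^p$ if $p$ is critical, and $a_p(N)\coloneqq1$ otherwise.

\begin{theorem}[Minimax rates for the distribution of the diagram]\label{thm:minimax}
Consider a subanalytic filtration whose persistence map has rank $d\ge1$. Let $s>0$, $1\le p<\infty$ and $N\ge2$.
\begin{enumerate}
\item[(i)] For every $\rho\in\mathcal H^s_L$,
\[
\E\|\hat P_N-P_\rho\|_1\le CN^{-\frac s{d+2s}},\qquad
\E\,\He^2(\hat P_N,P_\rho)\le CN^{-\frac s{d+s}},\qquad
\E\,W_p^p(\hat P_N,P_\rho)\le Ca_p(N)r_p(N).
\]
\item[(ii)] Suppose that $L\ge L_0$, where $L_0$ depends only on the filtration and $s$. For every estimator of $P_\rho$, even one that uses $X_1,\dots,X_N$, the suprema of these three risks over $\mathcal H^s_L$ are at least $cN^{-s/(d+2s)}$, $cN^{-s/(d+s)}$ and $c\,r_p(N)$, respectively.
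\end{enumerate}
\end{theorem}

\begin{remark}[When smoothness helps]
If $d\le2p$, then $r_p(N)$ has order $N^{-1/2}$ for every $s$. This parallels the planar case of the expected diagram, where smoothness does not improve the transport rate \citep{DL}. If $d>2p$, then $r_p(N)=o(N^{-p/d})$ for every $s>0$. The estimator then improves on the order $N^{-p/d}$ that an empirical measure attains in dimension $d$.
\end{remark}

The upper bound requires two more lemmas. The first controls transport at a single scale. Its starting point is a form of the comparison between $W_p$ and a negative Sobolev norm \citep{Peyre,Ledoux}, in which we retain a Lipschitz bound on the test function. The passage from \eqref{eq:cheeger} to other growth functions follows \citet{BH}.

\begin{lemma}\label{lem:transport}
Let $w\in\mathcal G_j$, and let $\mu,\nu$ be densities with $\mu(A)=\nu(A)$ for all $A\in\mathcal A_j(w)$. Put $\eps=\|\mu-w\|_1$, $\eta=\He(\mu,\nu)$, $\tau=\|\mu-\nu\|_1$ and $p_*=\min(p,2)$. Then
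\[
W_p^p(\mu,\nu)\le C2^{-jp}\big(\eta\sqrt\eps+\eta^{2(p_*-1)}\tau^{2-p_*}\big).
\]
\end{lemma}

\begin{proof}
The quantities $\eps,\eta^2,\tau$ are additive over the sets $A$, and $W_p^p$ is subadditive. By H\"older's inequality, we may restrict $\mu,\nu,w$ to one set $A$. We rescale its dyadic cube to the unit cube, keeping masses unchanged, and assume $\tau>0$. We have $W_1\le C\tau$, and $W_p^p\le CW_2^2$ for $p>2$. It remains to treat $1<p\le2$. Put $q=p/(p-1)\ge2$.

Let $\phi_t(x)=\inf_y\{\phi(y)+|x-y|^p/(pt^{p-1})\}$. By Kantorovich duality, $W_p^p(\mu,\nu)/p=\int\phi_1\nu-\int\phi\mu$ for some bounded $C$-Lipschitz function $\phi$ on $\R^d$. (Extend an optimal potential by composing it with the projection onto the cube.) The Hopf--Lax function $\phi_t$ is Lipschitz in $(t,x)$, has the same Lipschitz bound in $x$ as $\phi$, and satisfies $\partial_t\phi_t=-|\nabla\phi_t|^q/q$ almost everywhere \citep[Section 3.3]{Evans}. Put $u=\int_0^1p(1-t)^{p-1}\phi_t\,\mathrm dt$. Then $u$ is $C$-Lipschitz and $u\ge\phi_1$. Since $(p-1)q=p$, Jensen's inequality gives
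\[
\phi-u=\frac1q\int_0^1(1-t)^p|\nabla\phi_t|^q\,\mathrm dt\ge\frac{|\nabla u|^q}{qp^q}
\]
almost everywhere. With $E=\int|\nabla u|^q\mu$, we conclude that
\begin{equation}\label{eq:dual}
\frac1pW_p^p(\mu,\nu)\le\int u(\nu-\mu)-cE.
\end{equation}
Subtract from $u$ a median with respect to $w$, or any of its values on the cube if $w(A)=0$. This does not affect \eqref{eq:dual}, and now $|u|\le C$ on the cube.

For $\lambda>0$, let $\Upsilon(t)=\min(t^2,\lambda^{2-q}t^q)$ for $t\ge0$. The function $\Upsilon(t)/t$ is increasing, and $\Upsilon'(t)\le q\Upsilon(t)/t$. For $y\ge0$ and $0<\kappa<1$, treating the cases $y\le\kappa t$ and $y>\kappa t$ separately gives
\[
y\,\Upsilon(t)/t\le\kappa\Upsilon(t)+\kappa^{1-q}\Upsilon(y).
\]
Apply \eqref{eq:cheeger} to $\Upsilon(u_+)$ and $\Upsilon(u_-)$, and choose $\kappa$ small enough to absorb the first term. This yields $\int\Upsilon(|u|)w\le C\int\Upsilon(|\nabla u|)w$, with $C$ independent of $\lambda$. Both integrands are bounded, because $\Upsilon(t)\le t^2$. We may therefore replace $w$ by $\mu$ at a cost of $C\eps$, and obtain
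\[
\int_{\{|u|>\lambda\}}u^2\mu\le\int\Upsilon(|u|)\mu\le C(\lambda^{2-q}E+\eps).
\]
On the set $\{|u|>\lambda\}$, use $|\nu-\mu|\le2\sqrt\mu\,|\sqrt\nu-\sqrt\mu|+(\sqrt\nu-\sqrt\mu)^2$ and the Cauchy--Schwarz inequality. The right side of \eqref{eq:dual} is then at most
\[
\lambda\tau+C\eta\sqrt{\lambda^{2-q}E+\eps}+C\eta^2-cE\le\lambda\tau+C\lambda^{2-q}\eta^2+C\eta\sqrt\eps+C\eta^2.
\]
The choice $\lambda=(\eta^2/\tau)^{p-1}$ and the inequality $\eta^2\le\tau$ complete the proof.
\end{proof}

The second lemma provides intermediate densities between two elements of $\mathcal F$ that are close in $\Delta$.

\begin{lemma}\label{lem:bridge}
Let $f,g\in\mathcal F$ satisfy $\Delta(f,g)\le\delta$, and put $\eta_j=2^{jd/2}\delta$. If $\eta_j^2\le\eps_j$, there is a probability density $\mu_j$ such that
\[
\He(\mu_j,f)\le C\eta_j,\qquad\|\mu_j-g\|_1\le C\eps_j,
\]
and $\mu_j(A)=g(A)$ for every $A\in\mathcal A_j(g_j)$ and, if $j\ge1$, every $A\in\mathcal A_{j-1}(g_{j-1})$.
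\end{lemma}

\begin{proof}
Put $\sigma=f_j+g_j$, $r=(g_j-f_j)/\sigma$ and $u=\sqrt{g_j}-\sqrt{f_j}$, so that $u^2\le r^2\sigma$. For a level set $S$ of $\mathcal L_j(f_j,g_j)$, let
\[
t_S=\int_S|g_j-f_j|,\qquad e_S=\int_S\big(|f-f_j|+|g-g_j|\big).
\]
Let $G$ be the union of the level sets with $t_S>2e_S$. On such a set, $g_j-f_j$ has constant sign, so $|g(S)-f(S)|\ge t_S/2$. Also $f(S)+g(S)\le2\sigma(S)$. Since $|r|$ varies by a factor of at most two on $S$, we have $|r|\le2t_S/\sigma(S)$ there. Hence
\[
\int_Su^2\le\frac{2t_S^2}{\sigma(S)}\le16\,\frac{(g(S)-f(S))^2}{f(S)+g(S)}\le32\Big(\sqrt{g(S)}-\sqrt{f(S)}\Big)^2.
\]
Summing gives $\|u\mathbf 1_G\|_2\le C\eta_j$. On the complement of $G$,
\[
\int_{G^c}|g_j-f_j|\le2\sum_Se_S+\eps_j\|\sigma\|_1\le C\eps_j.
\]

Let $\tilde\mu=(\sqrt f+u\mathbf 1_G)^2$. Then $\He(\tilde\mu,f)\le C\eta_j$. Off $G$ we have $\tilde\mu=f$, and on $G$ we have
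\[
\tilde\mu-g_j=f-f_j+2u\big(\sqrt f-\sqrt{f_j}\big).
\]
It follows that $\|\tilde\mu-g\|_1\le C(\eps_j+\eta_j\sqrt{\eps_j})\le C\eps_j$.

Finally, let $\mathcal P\in\mathfrak P_j$ be the common refinement of the partitions in the statement. Define $\mu_j$ by rescaling $\tilde\mu$ on each $A\in\mathcal P$ to have mass $g(A)$; if $\tilde\mu(A)=0$, put $\mu_j=g$ on $A$. Then $\|\mu_j-\tilde\mu\|_1\le\|g-\tilde\mu\|_1$, and
\[
\He(\mu_j,\tilde\mu)=\He_{\mathcal P}(g,\tilde\mu)\le\He_{\mathcal P}(g,f)+\He(f,\tilde\mu)\le C\eta_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Steps 1 and 2 prove (i), and Step 3 proves (ii).

\paragraph{Step 1 (Deterministic bounds).}
Let $f,g\in\mathcal F$ satisfy $\Delta(f,g)\le\delta$, where $0<\delta\le1/2$. Let $J$ be the largest integer with $\eta_J^2\le\eps_J$, and $J'$ the largest with $\eta_{J'}\le\eps_{J'}$. Then $0\le J'\le J$, $2^{-J}\asymp\delta^{2/(d+s)}$ and $2^{-J'}\asymp\delta^{2/(d+2s)}$. Lemma~\ref{lem:bridge} provides densities $\mu_0,\dots,\mu_J$. Passing through $\mu_{J'}$ and $\mu_J$, respectively, gives
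\begin{equation}\label{eq:mod1}
\|f-g\|_1\le C\eps_{J'}\le C\delta^{\frac{2s}{d+2s}},\qquad\He^2(f,g)\le C\eps_J\le C\delta^{\frac{2s}{d+s}}.
\end{equation}

For $W_p$, we use the chain $f,\mu_0,\dots,\mu_J,g$. At the first link, $W_p^p(f,\mu_0)\le C\|f-\mu_0\|_1\le C\delta$. At the last link, $\mu_J$ and $g$ give equal mass to each cube of $\mathcal Q_J$, so $W_p^p(\mu_J,g)\le C2^{-J(p+s)}$. For $j<J$, the densities $\mu_j$ and $\mu_{j+1}$ give equal mass to each set of $\mathcal A_j(g_j)$, and
\[
\|\mu_j-g_j\|_1\le C\eps_j,\qquad\He(\mu_j,\mu_{j+1})\le C\eta_j,\qquad\|\mu_j-\mu_{j+1}\|_1\le C\min(\eta_j,\eps_j).
\]
Lemma~\ref{lem:transport} gives $W_p^p(\mu_j,\mu_{j+1})\le C(\alpha_j+\beta_j)$, where
\[
\alpha_j=2^{-jp}\eta_j\sqrt{\eps_j}=\delta\,2^{j(d-s-2p)/2},\qquad\beta_j=2^{-jp}\eta_j^{2(p_*-1)}\min(\eta_j,\eps_j)^{2-p_*}.
\]
The sequence $\alpha_j$ is geometric, with $\alpha_0=\delta$ and $\alpha_J\le2^{-J(p+s)}$. If $p\ge2$, then $\beta_j\le\alpha_j$. If $p<2$, then
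\[
\beta_j=\delta^p\,2^{jp(d-2)/2}\quad(j\le J'),\qquad\beta_j=\delta^{2(p-1)}\,2^{j(p(d+s-1)-d-2s)}\quad(J'<j\le J).
\]
At the ends of these two ranges, $\beta_j$ is at most a constant times $\delta^p$, $2^{-J'p(1+s)}$ or $2^{-J(p+s)}$. All these endpoint values are at most $Cr_p(\delta^{-2})$.

We now sum $p$th roots along the chain. A geometric sequence with ratio different from one has a sum bounded by a constant times its largest term. A ratio equal to one costs a factor $J+1\le C\log(1/\delta)$. This occurs only if $p$ is critical, or in the first range of $\beta_j$ when $d=2$ and $p>1$. In the latter case, $(\delta\log(1/\delta))^p\le C\delta$. Therefore
\begin{equation}\label{eq:mod2}
W_p^p(f,g)\le Ca_p(\delta^{-2})\,r_p(\delta^{-2}).
\end{equation}

\paragraph{Step 2 (Concentration).}
Let $f=f_\rho$. For a Borel set $A$, put $Y_A=\sqrt{N\bar\mu_N(A)}-\sqrt{Nf(A)}$. Chernoff's bound for the binomial distribution and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give $\mathbb P(\pm Y_A>x)\le e^{-x^2}$ for $x>0$. Hence $\E\exp((Y_A)_\pm^2/2)\le2$. Multinomial counts are negatively associated \citep{JP}. So a product of nonnegative functions of distinct counts, all monotone in the same direction, has expectation at most the product of the expectations. Apply this separately to the positive and negative parts. The Cauchy--Schwarz inequality then gives, for every finite partition $\mathcal P$,
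\[
\E\exp\big(N\He_{\mathcal P}^2(\bar\mu_N,f)/4\big)\le2^{|\mathcal P|}.
\]
By a union bound, for all sufficiently large $x$,
\[
\mathbb P\big(N\Delta^2(\bar\mu_N,f)>x\big)\le\sum_{j\ge0}\exp\big((C-x/4)2^{jd}\big)\le Ce^{-x/8}.
\]
The definition of $\hat f$ implies $\Delta(\hat f,f)\le\delta\coloneqq2\Delta(\bar\mu_N,f)+N^{-1/2}$. The variable $\sqrt N\delta$ is at least one, and each of its moments is bounded uniformly in $N$ and $\rho$. We apply \eqref{eq:mod1} and \eqref{eq:mod2} when $\delta\le1/2$. The event $\delta>1/2$ has probability at most $Ce^{-cN}$, and the losses are bounded. Taking expectations and using \eqref{eq:transfer} proves (i).

\paragraph{Step 3 (Lower bounds).}
Outside a null set, the occupied slots of $\Gamma$ and the equalities between its points are locally constant. Choose an interior point $x_0$ with this property at which $\Gamma$ is analytic of rank $d$. Near $x_0$, distinct points of the diagram stay apart from one another and from the diagonal. Matching slot by slot is therefore optimal there, and
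\[
\OT_p(\Dgm(x),\Dgm(x'))\ge c\,|\Gamma(x)-\Gamma(x')|.
\]
Choose $d$ components $y$ of $\Gamma$ with independent differentials, and complete them to smooth coordinates $(y,z)$ near $x_0$. After an affine rescaling, the range of these coordinates contains $[0,1]^n$. Let $f$ be a smooth density supported in $(0,1)^d$. Let $\rho_f$ be the data density under which $y\sim f$, and $z$ is independent of $y$ with a fixed smooth density supported in $(0,1)^{n-d}$. Then $\|\rho_f\|_{C^s}\le C\|f\|_{C^s}$ and $\He(\rho_f,\rho_g)=\He(f,g)$. Since $y$ is a Lipschitz function of the diagram near $x_0$,
\begin{equation}\label{eq:reverse}
\mathrm{dist}(P_{\rho_f},P_{\rho_g})\ge c\,\mathrm{dist}(f,g)\qquad\text{for }\mathrm{dist}\in\{\|\cdot\|_1,\He,W_p\}.
\end{equation}

We now use bump constructions like those of \citet{NWB}. Inside a fixed closed cube $I_0\subset(0,1)^d$, place $2K$ disjoint cubes $Q_{i,\pm}$ of side $h$, where $K\asymp h^{-d}$. In the middle third of each, place a rescaled copy $\chi_{i,\pm}$ of a fixed smooth nonnegative bump, with mass $h^{d+s}$. For a fixed smooth density $f_0$ supported in $(0,1)^d$, define
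\[
f_\omega=(1-Kh^{d+s})f_0+\sum_{i=1}^K\chi_{i,\omega_i},\qquad\omega\in\{+,-\}^K.
\]
These densities have bounded $C^s$ norms. If $\omega$ and $\omega'$ differ in $l$ places, then $\|f_\omega-f_{\omega'}\|_1=2lh^{d+s}$. We consider three families.
\begin{enumerate}
\item[(a)] Take $f_0$ positive on $I_0$ and $h=cN^{-1/(d+2s)}$. Then $\He^2\le1/N$ when $l=1$. Moreover, $W_p\ge W_1\ge lh^{d+s+1}/3$. To see this, test against the distance to the complement of the $l$ open cubes that are selected by $\omega$ and not by $\omega'$.
\item[(b)] Take $f_0$ zero on $I_0$ and $h=cN^{-1/(d+s)}$. Then $\He^2=2lh^{d+s}$, which is at most $1/N$ when $l=1$. Moreover, $W_p^p\ge lh^{d+s}(h/3)^p$, because $l$ bumps must leave their cubes.
\item[(c)] Take the two mixtures, with weights $\frac12\pm cN^{-1/2}$, of two fixed smooth densities with disjoint compact supports. Then $\He^2\le1/N$ and $W_p^p\ge c'N^{-1/2}$. Here $K=1$.
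\end{enumerate}
For large $L$, all the corresponding data densities belong to $\mathcal H^s_L$. By Assouad's lemma \citep[Theorem 2.12]{Tsybakov}, every estimator of $\omega$ based on $X_1,\dots,X_N$ is wrong in at least $cK$ places in expectation, for some $\omega$. Given an estimator of the distribution, select the nearest member of the family in the distance under consideration. This at most doubles the distance to the truth. By \eqref{eq:reverse} and Jensen's inequality, family (a) gives the lower bounds $ch^s$ in total variation and $ch^{p(1+s)}$ in $W_p^p$. Family (b) gives $ch^s$ in $\He^2$ and $ch^{p+s}$ in $W_p^p$. Family (c) gives $cN^{-1/2}$ in $W_p^p$. Together these prove (ii).
\end{proof}

\paragraph{Expected Diagrams and Moment Measures.}
The rank $d$ can grow with the size of the dataset, whereas a moment measure involves only a few points at a time. Fix one degree and $k\le M$. For a tuple $\mathbf i$ of $k$ distinct slots, let $\Gamma^{[k]}(x,\mathbf i)$ be the corresponding tuple of points of $\Gamma(x)$ if all these slots are occupied, and zero otherwise. This is a bounded subanalytic map on a finite union of copies of $\X$. Its rank $d_k$ is at most $2k$.

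\begin{corollary}[Minimax density estimation for moment measures]\label{cor:epd}
Consider a subanalytic filtration with $d_k\ge1$, let $s>0$, and let $L$ be sufficiently large. The minimax risk for estimating $\mathbf E_k(P_\rho)$ over $\mathcal H^s_L$ from $N$ diagrams has order $N^{-s/(d_k+2s)}$ in $\|\cdot\|_1$ and order $N^{-s/(d_k+s)}$ in $\He^2$. The first rate is attained by a linear wavelet estimator in the charts of Theorem~\ref{thm:smooth}.
\end{corollary}

\begin{proof}
Let $\mathbf i$ be uniform and independent of $X$. The distribution of $\Gamma^{[k]}(X,\mathbf i)$, restricted to $\Omega^k$ and multiplied by $M!/(M-k)!$, is $\mathbf E_k(P_\rho)$. Each observed diagram provides one sample from this distribution. The total variation and Hellinger bounds in Theorem~\ref{thm:minimax}(i) used only that $\Gamma$ is bounded and subanalytic, so they apply to $\Gamma^{[k]}$.

For the linear estimator, construct $Z_i$, $f_\rho$ and $\psi$ from $\Gamma^{[k]}$, and put
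\[
\tilde f_J=\sum_\phi\Big(\frac1N\sum_{i=1}^N\phi(Z_i)\Big)\phi,
\]
where $\phi$ runs over an orthonormal wavelet basis of $\mathcal V_J$. If $J$ is at least the level of the cubes $Q_a$, then $\tilde f_J$ is supported on these cubes. Since $f_\rho$ is bounded and is $C^s$ on each of them,
\[
\E\|\tilde f_J-f_\rho\|_2^2\le C\big(2^{-2Js}+2^{Jd_k}/N\big).
\]
Choose $2^J\asymp N^{1/(d_k+2s)}$, take the image under $\psi$, and restrict and rescale as above. Replacing $\tilde f_J$ by its positive part, if desired, only reduces the error.

For the lower bounds, repeat Step 3 at a point $(x_0,\mathbf i)$ where $\Gamma^{[k]}$ has rank $d_k$. For data densities supported close enough to $x_0$, the restriction of $\mathbf E_k(P_\rho)$ to a small neighborhood of $\Gamma^{[k]}(x_0,\mathbf i)$ is a fixed positive multiple of the distribution of $\Gamma^{[k]}(X,\mathbf i)$. Thus \eqref{eq:reverse} holds for the moment measures in $\|\cdot\|_1$ and $\He$, and families (a) and (b) apply.
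\end{proof}

\section{Convergence Rates: Three Examples}\label{sec:examples}
To make the rates explicit, it remains to compute a rank. We do so for $m$ points in $[0,1]^D$, with $D\ge2$.

\paragraph{Expected Diagrams of Loops.}
In degree one, the expected \v{C}ech and Vietoris--Rips diagrams have Lebesgue densities \citep{CD}. For the \v{C}ech filtration with $m\ge3$, place a small acute triangle far from the other points. Its birth and death times vary independently, so $d_1=2$. For the Vietoris--Rips filtration with $m\ge4$, use a small perturbed square instead. Its loop is born at the longest side and dies at the shorter diagonal, so again $d_1=2$. More generally, $d_1=2$ whenever the expected diagram has a nonzero planar density. By Corollary~\ref{cor:epd}, the minimax $L^1$ rate for this density is $N^{-s/(2s+2)}$. The exponent depends on neither $m$ nor $D$, and it is not reduced by singularities such as the one in Remark~\ref{rem:kink}.

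\paragraph{Connected Components.}
In degree zero, both filtrations have births at zero and at most $m-1$ finite deaths. Near a configuration of distinct collinear points, the deaths are a fixed multiple of the distances between consecutive points. These distances vary independently, so $d=m-1$.

\paragraph{The Full \v{C}ech Diagram.}
When several degrees are recorded together, the rank is as large as invariance under rigid motions allows. The connection between the persistence map and rigidity of frameworks is developed by \citet{Beers}.

\begin{proposition}
For the \v{C}ech filtration of $m\ge D+1$ points in $[0,1]^D$, recorded in any set of degrees that contains $0$ and $1$, we have $d=Dm-\binom{D+1}2$.
\end{proposition}

\begin{proof}
Configurations that affinely span $\R^D$ are dense, and their orbits under rigid motions have dimension $\binom{D+1}2$. This gives the upper bound.

For the lower bound we may work in $\R^D$ and rescale at the end. We construct points at mutual distances at least one. The first $D+1$ form a regular simplex with unit edges. Each later point will be at distance one from $D$ earlier points, in linearly independent directions.

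Suppose that some points have been placed. The center $o$ of the simplex is at distance $R<1/\sqrt2$ from its vertices. For every other point $x$ already placed, averaging the squared distances to the vertices gives $|x-o|^2\ge1-R^2>R^2$. Thus $o$ is a Voronoi vertex. The Voronoi edges form a connected unbounded graph, since they are the projections of the edges of a pointed unbounded polyhedron. Walk along this graph from $o$ until the distance to the configuration first equals one, at a point $y$. The edge along which we arrive lies on the line equidistant from $D$ affinely independent nearest points. On this line, the distance to those points is smallest in their affine hull. It is less than one just before $y$, so $y$ lies outside that hull. We take $y$ as the next point.

We have selected $\binom{D+1}2+D(m-D-1)=Dm-\binom{D+1}2$ edges of length one. Removing the points in reverse order shows that their lengths have independent differentials. Any three of the points have enclosing radius at least $1/\sqrt3$. For nearby configurations, the \v{C}ech complex at radius $0.55$ is therefore a graph. When a selected edge enters, it either merges two components or creates a loop that survives beyond radius $0.55$. In both cases, half its length is a component of $\Gamma$. There are finitely many possible assignments of edges to components, so one of them holds on an open set. The rank there is at least the number of selected edges.
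\end{proof}

For example, the distribution of the \v{C}ech diagrams of $m\ge3$ planar points has minimax total variation rate $N^{-s/(2s+2m-3)}$.

\section{Discussion}\label{sec:end}
For subanalytic filtrations of a fixed finite complex, we have shown that the distribution of a persistence diagram is as smooth as the data, once it is written in suitable coordinates. The coordinates are determined by the filtration and do not have to be learned. This leads to minimax rates for the whole distribution, and for its moment measures, under assumptions on the data alone. It also shows how the smoother wavelets suggested by \citet{HBM} can attain the optimal $L^1$ rate for the expected diagram. The examples quantify the cost of going beyond the mean: for \v{C}ech diagrams, the relevant dimension rises from two to that of the point cloud modulo rigid motions.

The results have several limitations. The constants depend on the filtration, and hence on the number of points, in a way that we have not quantified. We give no efficient algorithm for the charts or for the minimum distance estimator, and that estimator requires $s$ and $L$. A logarithmic gap remains at the critical values of $p$. Finally, the lower bounds use joint densities under which the points are dependent. The upper bounds apply to independent and identically distributed points with a $C^s$ density, but we do not claim that they are optimal in this smaller model.

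\end{document}
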